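# The Worst-Case Variance of Fastfood over All Integrands

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $D$ be a power of two, and let $w_1,\dots,w_D$ be the rows of the full Fastfood block $W=\sqrt D\,SHG\Pi HB$. For all sufficiently large $D$ and every square-integrable $F$, we prove

$$\operatorname{Var}\Big(\frac1D\sum_{i}F(w_i)\Big)\le\Big(5-\frac1{D-3}\Big)\frac{\operatorname{Var}F(w_1)}{D}.$$

The constant is attained. Deleting the permutation $\Pi$ or the scaling $S$, as recent analyses do, raises it to $D$. As a consequence, a Gaussian kernel sum $\varphi$ on $\mathbb R^d$ with arbitrary real weights can be evaluated to additive error $\varepsilon$, with failure probability $\delta$, in query time

$$O\big((d+\|\varphi\|_k^2\,\varepsilon^{-2})\log(d+1)\log(2/\delta)\big),$$

where $\|\varphi\|_k$ is the reproducing-kernel norm. The proof also shows that, for a uniform unit vector $\theta$ and large $D$, the coordinate magnitudes of $\theta$ and those of its Walsh–Hadamard transform have maximal correlation exactly $2/\sqrt D$. The threshold on $D$ is absolute but not explicit.

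## 1 Introduction

For a finite set $X\subset\mathbb R^d$, real weights $\alpha_x$, and the Gaussian kernel $k$, put

$$\varphi(y)=\sum_{x\in X}\alpha_xk(x,y),\qquad \|\varphi\|_k^2=\sum_{x,x'\in X}\alpha_x\alpha_{x'}k(x,x').$$

With $D$ independent random Fourier features [3], the estimate of $\varphi(y)$ has variance at most $\|\varphi\|_k^2/D$. Fastfood features [2] are much faster to compute, but their known guarantees concern one pair $(x,y)$ at a time. Summing those guarantees replaces $\|\varphi\|_k^2$ by $\|\alpha\|_1^2$.

The difference can be large. For a kernel-density estimate (KDE), $\|\alpha\|_1=1$, while $\|\varphi\|_k^2$ is the mean density at the data points and may be close to $1/|X|$. For signed weights, as in kernel regression, the ratio is unbounded. We determine whether this loss comes from the features or from their analysis.

### 1.1 Main result and method of proof

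Theorem 2.1 shows that, in large dimension, the original Fastfood block has at most five times the variance of independent sampling for every integrand. No smoothness or boundedness is assumed, and the integrand may depend on all $D$ coordinates.

The covariance of two rows is governed by an averaging operator $T$ on the sphere, which preserves the spherical harmonics of each degree. Counting shows that its largest eigenvalue in bounded positive degree is $4/D$, attained in degree four. The difficulty is to bound all remaining degrees at once, since $T$ averages over only finitely many rotations and does no smoothing.

We use induction on the dimension. Multiplying the signs $B$ by a quadratic sign pattern produces many copies of the same problem in a smaller dimension. Evaluating harmonics on the complex null cone shows that a harmonic of high degree must depend on many of these copies, whose contraction factors then multiply. Any positive spectral gap in dimension $256$ is thereby amplified to an eigenvalue bound of $D^{-2}$ in all high degrees.

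There are three contributions.

1. Theorem 2.1 gives the exact worst-case variance ratio, and Corollary 2.3 gives the resulting data structure for kernel sums.
2. Theorem 2.2 gives the exact maximal correlation between the magnitudes of a random vector and those of its Walsh transform.
3. Proposition 6.1 shows that each of $S$, $\Pi$ and $B$ is necessary. The simplified block already loses a factor $D$ on an unweighted KDE.

### 1.2 Earlier bounds and the question

The note [1] studies the block $\sqrt D\,HGHB$. Using an identity for signed Walsh autocorrelations, it bounds the variance for any one pair by $5/D$. It then passes to a dataset by Minkowski's inequality [1, Lem. 4.1], obtaining query time $O((d+\varepsilon^{-2})\log(d+1)\log(2/\delta))$. The constant 5 there is unrelated to ours.

Mahabadi, Silwal and Wagner [5] prove nearly subgaussian tails for the same block, again for a fixed pair, and extend them to radial kernels by rescaling the rows. Wagner [4, Rem. 3.1] also omits the permutation and scaling, which his argument does not need.

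The Minkowski step in [1] treats the errors at different data points as if they were perfectly correlated. This suggests the following question.

**Question 1.1.** Is the variance of a Fastfood block within a constant factor of that of independent features on every dataset, and more generally for every integrand? Do the omitted factors affect the answer?

Both answers are yes. Among other related results, Choromanski and Sindhwani [6] allow general nonlinearities in structured features but work with pairs of inputs. Toeplitz Monte Carlo [7] allows general integrands, but its variance can exceed that of independent sampling by a factor growing with the dimension.

### 1.3 Spectral gaps for random rotations

Nakata, Hirche, Koashi and Winter [8] bound the moment operators of random diagonal unitaries in two Fourier-related bases, for degrees that are very small compared with the dimension. This is the closest precedent for Lemma 3.2. Zilca and Mendelson [9] study two rounds of random signs and Hadamard transforms on a fixed input. Theorem 2.2 instead concerns the action on $L^2$ of the sphere.

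Our one deep input is the spectral gap theorem of Benoist and de Saxcé [10], which extends work of Bourgain and Gamburd [11]. We use it in a single dimension, as is also done for random quantum circuits [13]. Induction on the dimension is a familiar tool for Kac's walk [12]. Lemma 4.3 uses the idea of Kempf and Ness [14] of shortening a vector without changing its invariants.

## 2 The variance theorem

Let $D=2^m\ge8$, index coordinates by $\mathbb F_2^m$, and set

$$H_{ij}=D^{-1/2}\chi_i(j),\qquad \chi_i(j)=(-1)^{i\cdot j}.$$

Fix a rotation-invariant probability measure $\mu$ on $\mathbb R^D\setminus\{0\}$. Draw the following independently:

- a uniform diagonal sign matrix $B=\operatorname{diag}(b_r)$;
- a uniform permutation matrix $\Pi$;
- a standard Gaussian vector $g$;
- radii $R_i$, each distributed as the length of a sample from $\mu$.

The full Fastfood block of [2] is

$$W=\sqrt D\,SHG\Pi HB,\qquad G=\operatorname{diag}(g),\quad S=\operatorname{diag}(R_i/\|g\|_2).$$

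It can be applied in $O(D\log D)$ operations. Write $w_i$ for its rows and $\widehat F=D^{-1}\sum_iF(w_i)$.

**Theorem 2.1 (Worst-case variance).** *There is an absolute constant $D_0$ such that, for every power of two $D\ge D_0$, every such $\mu$, and every real $F\in L^2(\mu)$,*

$$\mathbb E\widehat F=\int F\,d\mu,\qquad \operatorname{Var}\widehat F\le\Big(5-\frac1{D-3}\Big)\frac{\operatorname{Var}_\mu F}{D}.$$

*For every $D\ge8$ and every $\mu$, some $F$ of positive variance gives equality.*

The maximal correlation of two random objects is the supremum of the correlation between a square-integrable function of the first and one of the second.

**Theorem 2.2 (Magnitudes in two bases).** *Let $D\ge D_0$ and let $\theta$ be uniform on the unit sphere of $\mathbb R^D$. The maximal correlation of $(|\theta_r|)_r$ and $(|(H\theta)_j|)_j$ is $2/\sqrt D$.*

**Corollary 2.3 (Kernel sums).** *Let $k(x,y)=\exp(-\|x-y\|_2^2/\sigma^2)$ and $\varphi=\sum_{x\in X}\alpha_xk(x,\cdot)$. Let $\varepsilon>0$, $0<\delta<1$, and a positive number $\nu\ge\|\varphi\|_k^2$ be given. There is a randomized data structure that, for each fixed $y\in\mathbb R^d$, returns $\varphi(y)$ within $\varepsilon$ with probability at least $1-\delta$. It stores $O((d+\nu\varepsilon^{-2})\log(2/\delta))$ numbers and has query time*

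$$O\big((d+\nu\varepsilon^{-2})\log(d+1)\log(2/\delta)\big).$$

*Preprocessing takes $O(|X|)$ times this bound.*

Time counts arithmetic operations, scalar samples and trigonometric evaluations. For a KDE, the choice $\nu=1$ recovers [1, Thm. 2.1]. If $\nu$ is the mean density at the data points, error $\varepsilon\nu$ now costs $\widetilde O(d+\varepsilon^{-2}\nu^{-1})$, whereas [1, 5] give $\widetilde O(d+\varepsilon^{-2}\nu^{-2})$.

We do not obtain a practical value of $D_0$, and the constants in Corollary 2.3 depend on it. For polynomials $F$ of degree at most $t$, we also prove the variance bound with the explicit factor $2t$ in every dimension $D\ge8$.

## 3 A sign-averaging operator

Let $L_0^2$ be the space of real mean-zero square-integrable functions on the unit sphere. It is the orthogonal sum of the spaces $\mathcal H_t$, $t\ge1$, of homogeneous harmonic polynomials of degree $t$. Each $\mathcal H_t$ is irreducible under $O(D)$.

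Let $\mathcal K$ be the group of diagonal sign matrices of determinant one. Any $D-1$ diagonal entries of a uniform element of $\mathcal K$ are independent uniform signs. For an orthogonal matrix $U$, define the orthogonal projection

$$(P_Uf)(x)=\mathbb E_{\Sigma\in\mathcal K}\,f(U\Sigma U^Tx).$$

It is unchanged if the columns of $U$ are permuted or negated. Put

$$T=\mathbb E_{B\in\mathcal K}P_{BH},\qquad \lambda_m(t)=\|T\|_{\mathcal H_t},\qquad \gamma_m=\|P_IP_H\|_{L^2_0}.$$

We use the same definition of $\gamma_m$ for $m=1,2$ and set $\gamma_0=1$. If $f=P_If$, then $\langle f,Tf\rangle=\|P_Hf\|^2$. Hence

$$\gamma_m^2\le\sup_{t\ge1}\lambda_m(t).\tag{3.1}$$

Every function decomposes orthogonally into *parity components*, indexed by sets $O$ of coordinates. The component indexed by $O$ is odd in the coordinates in $O$ and even in the others. The projection $P_I$ retains the components with $|O|\in\{0,D\}$.

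**Lemma 3.1 (Two rows).** *Each $w_i$ has law $\mu$. Let $\theta_i=w_i/R_i$ and $\kappa=3/((D-1)(D-3))$. For $i\ne j$ and $f=\sum_tf_t\in L^2_0$, with $f_t\in\mathcal H_t$,*

$$\mathbb E f(\theta_i)f(\theta_j)\le\kappa\|f\|^2+(1-\kappa)\,\mathbb E_B\|P_{BH}f\|^2\le\sum_t\big(\kappa+(1-\kappa)\lambda_m(t)\big)\|f_t\|^2.$$

*The first inequality is an equality if, for every $B$, all nonzero parity components of $f\circ BH$ have $|O|\in\{0,4\}$.*

*Proof.* We have $\theta_i=BH\Pi^T\operatorname{diag}(\chi_i)g/\|g\|_2$. This vector is uniform on the sphere and independent of $B$, $\Pi$ and the radii. Moreover,

$$\theta_j=BH\Sigma HB\,\theta_i,\qquad \Sigma=\Pi^T\operatorname{diag}(\chi_{i+j})\Pi,$$

and $\Sigma$ is uniform among sign matrices with exactly $D/2$ negative entries.

Averaging over $\Sigma$ multiplies a parity component with $|O|=s$ by the number $\kappa_s$ determined by

$$\sum_s\binom Ds\kappa_sx^s=(1-x^2)^{D/2}.$$

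Thus $\kappa_0=1$, $\kappa_{D-s}=\kappa_s$, and $\kappa_s$ is positive only when $4\mid s$. For even $s$, we have $|\kappa_{s+2}/\kappa_s|=(s+1)/(D-s-1)$. It follows that $\kappa_s\le\kappa_4=\kappa$ for $0<s<D$. Applying this to $f\circ BH$ proves the first inequality and its equality case.

The average of $P_{BH}$ over $\det B=1$ is $T$. The average over $\det B=-1$ is conjugate to $T$ by a coordinate reflection. This proves the second inequality. $\square$

From here to the end of Section 4, $B$ is uniform on $\mathcal K$. Let $h_j$ denote the columns of $H$.

**Lemma 3.2 (Low degrees).** *We have $\lambda_m(t)=0$ for odd $t$, and $\lambda_m(t)\le2(t-1)/D$ for every $t$. Moreover,*

$$\lambda_m(4)\le\frac4D\quad(D\ge32),\qquad \lambda_m(2s)\le C_sD^{-\lceil s/2\rceil}\quad(D>4s),$$

*where $C_s$ depends only on $s$.*

*Proof.* Odd degrees vanish because $-I\in\mathcal K$. Identify $f\in\mathcal H_t$ with its symmetric traceless coefficient tensor. By irreducibility, the Euclidean tensor norm is proportional to the $L^2$ norm, so we may use it instead.

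Let $t=2s$ and $D>4s$. In the basis $(Bh_j)_j$, the projection $P_{BH}$ retains the tensor entries in which every index occurs an even number of times. The positions of such an entry can be paired so that paired indices agree. Symmetry and Parseval's identity give

$$\begin{aligned}\|P_{BH}f\|^2&\le(2s-1)!!\sum_{j_1,\dots,j_s}\Big\langle f,\bigotimes_{i}(Bh_{j_i})^{\otimes2}\Big\rangle^2\\&=\frac{(2s-1)!!}{D^s}\sum_{\ell_1,\dots,\ell_s}\Big(\sum_{r_1,\dots,r_s}f_{r_1,r_1+\ell_1,\dots,r_s,r_s+\ell_s}\prod_ib_{r_i}b_{r_i+\ell_i}\Big)^2.\end{aligned}$$

If some $\ell_i=0$, the inner sum vanishes because $f$ is traceless. Regard each remaining tuple $\mathbf r=(r_1,r_1+\ell_1,\dots,r_s,r_s+\ell_s)$ as a loopless multigraph with $s$ edges. Group the tuples into classes $\mathcal C$ according to $(\ell_1,\dots,\ell_s)$ and the set $O$ of odd-degree vertices. Orthogonality of sign monomials and Cauchy–Schwarz yield

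$$\langle f,Tf\rangle\le\frac{(2s-1)!!}{D^s}\sum_{\mathcal C}|\mathcal C|\sum_{\mathbf r\in\mathcal C}f_{\mathbf r}^2.$$

Within a class, a tuple is determined by the equality pattern of its entries and one vertex from each connected component. A component meeting $O$ allows at most $2s$ choices. Any other component allows at most $D$ choices and has at least two edges. Hence $|\mathcal C|=O_s(D^{\lfloor s/2\rfloor})$, which proves the last bound. For $s=1$, all classes have size two, so $\lambda_m(2)\le2/D$.

For $s=2$, classes with $O\ne\varnothing$ have size at most $24$. Classes with $O=\varnothing$ have size $2D$ and consist of tuples $(a,b,a,b)$ and $(a,b,b,a)$ with $a\ne b$. Let $v$ be the sum of $f_{\mathbf r}^2$ over all arrangements of multisets $\{a,a,b,b\}$ with $a\ne b$. By symmetry, the tuples just listed account for $2v/3$. Thus, for $D\ge32$,

$$\langle f,Tf\rangle\le\frac3{D^2}\Big(2D\cdot\frac{2v}3+24(\|f\|^2-v)\Big)\le\frac4D\|f\|^2.$$

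Finally, let $t<D$ be even. In a retained entry, the first index equals one of the other $t-1$. So $\|P_{BH}f\|^2$ is at most $t-1$ times the squared norm of the entries whose first two indices agree in the basis $(Bh_j)_j$. That norm does not depend on the basis used for the last $t-2$ positions. Applying $\lambda_m(2)\le2/D$ to each traceless slice $f_{\cdot,\cdot,r_3,\dots,r_t}$ gives $\lambda_m(t)\le2(t-1)/D$. For $t\ge D$ this bound is trivial. $\square$

**Lemma 3.3 (A quartic extremizer).** *For distinct nonzero $\ell,\ell'\in\mathbb F_2^m$, let*

$$f(x)=\sum_rx_r^2\,(x_{r+\ell}^2-x_{r+\ell'}^2).$$

*Then $f\in\mathcal H_4$, $f$ is even in every coordinate, and $\|P_Hf\|^2=(4/D)\|f\|^2$. All nonzero parity components of $f\circ H$ have $|O|\in\{0,4\}$.*

*Proof.* Both sums defining $f$ have Laplacian $4\|x\|_2^2$, so $f$ is harmonic. Walsh orthogonality gives

$$f(Hy)=\frac1D\sum_{j_1+j_2+j_3+j_4=0}(\chi_\ell-\chi_{\ell'})(j_3+j_4)\,y_{j_1}y_{j_2}y_{j_3}y_{j_4}.$$

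Four indices with sum zero are either distinct or equal in pairs, which proves the parity statement. The coefficient of $y_i^4$ is zero. For $i\ne j$, the coefficient of $y_i^2y_j^2$ is $(4/D)(\chi_\ell-\chi_{\ell'})(i+j)$, and the squares of these coefficients sum to $16$. The polynomial $f$ consists of $D$ monomials of the same shape with coefficients $\pm2$. The ratio of squared tensor norms is therefore $16/(4D)$. $\square$

## 4 A uniform bound in high degree

This section proves that $\lambda_m(t)\le D^{-2}$ for all $t\ge480$ once $D$ is large. We use the following case of the theorem of Benoist and de Saxcé [10].

> Let $L\ge5$. Suppose that a finitely supported symmetric probability measure on $SO(L)$ is supported on matrices with algebraic entries, and that its support generates a dense subgroup. Then its averaging operator has norm less than one on the mean-zero functions in $L^2(SO(L))$.

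**Lemma 4.1 (An initial gap).** *We have $\gamma_8<1$.*

*Proof.* Let $D=256$, and let $\Gamma\subset SO(D)$ be generated by $\mathcal K$ and $H\mathcal KH$. Its elements have rational entries. Take $\Sigma\in\mathcal K$ with exactly two negative entries. Then

$$\operatorname{tr}(\Sigma H\Sigma H)=D-8+16/D$$

is not an algebraic integer. So $\Gamma$ is infinite, and the Lie algebra $\mathfrak g$ of its closure is nonzero.

Under conjugation, $\mathcal K$ acts on the lines spanned by the $e_a\wedge e_b$ through distinct characters. Hence $\mathfrak g$ is a sum of such lines. By the same argument for $H\mathcal KH$, it contains some $h_i\wedge h_j$ with $i\ne j$. The coefficient of $e_a\wedge e_b$ in this element is nonzero whenever $(a+b)\cdot(i+j)=1$. Thus $\mathfrak g$ contains $e_a\wedge e_b$ for all edges of a spanning complete bipartite graph. Taking brackets gives $\mathfrak g=\mathfrak{so}(D)$.

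The quoted theorem now gives $\|(P_I+P_H)/2\|<1$ on $L^2_0$. Testing on the range of $P_I$ shows that this norm is at least $(1+\gamma_8^2)/2$. $\square$

A *quadratic sign matrix* is $Q=\operatorname{diag}((-1)^{q(r)})$, where $q$ is a quadratic form on $\mathbb F_2^m$. It belongs to $\mathcal K$ because $m\ge3$. Its *rank* $n$ and *radical* $N$ are those of the alternating form $q(r+r')+q(r)+q(r')$, so $|N|=2^{m-n}$. For each character $c$ of $N$, define

$$E_c=\{v\in\mathbb R^D:v_{r+\ell}=c(\ell)v_r\text{ for all }r\text{ and all }\ell\in N\}.$$

These subspaces have dimension $2^n$ and decompose $\mathbb R^D$ orthogonally. Given $B$, let $M_c$ be the operator that averages a function over the orthogonal group of $BE_c$. The $M_c$ are commuting orthogonal projections.

**Lemma 4.2 (Splitting by quadratic signs).** *For all $B$, $Q$ and $f\in L^2_0$,*

$$\langle P_{BH}f,P_{BQH}f\rangle\le\langle f,A_{B,Q}f\rangle,\qquad A_{B,Q}=\prod_c\big(\gamma_nI+(1-\gamma_n)M_c\big).$$

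*Proof.* The case $n=0$ is trivial. By Dickson's theorem [15, Ch. 15], a linear change of variables turns $q$ into

$$q_0(r)=r_1r_2+\dots+r_{n-1}r_n$$

plus a linear function. The change of variables preserves the set of Walsh characters, and the linear function only permutes the columns of $QH$. Writing $H_n$ for the Hadamard matrix of order $2^n$ and $Q_0=\operatorname{diag}((-1)^{q_0})$, the two bases become $H_n\otimes H_{m-n}$ and $(Q_0H_n)\otimes H_{m-n}$.

Each $E_c$ therefore contains $2^n$ vectors of each basis. The transition matrix between them is

$$(H_nQ_0H_n)_{ab}=2^{-n/2}(-1)^{q_0(a+b)}.$$

Since $q_0(a+b)$ equals $q_0(a)+q_0(b)$ plus a nondegenerate bilinear form, this is $H_n$ up to row signs, column signs and a column permutation.

Let $P_c$ and $P'_c$ average over sign changes of determinant one in the two corresponding bases of $BE_c$. Conditional on its component orthogonal to $BE_c$, a uniform unit vector has a component in $BE_c$ that is uniform on a sphere. The operator $I-M_c$ subtracts the conditional mean. Hence

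$$\|P_cP'_c(I-M_c)\|\le\gamma_n.$$

For a set $J$ of characters, put $f_J=\prod_{c\in J}(I-M_c)\prod_{c\notin J}M_cf$. The projections $P=P_{BH}$ and $P'=P_{BQH}$ commute with every $M_c$, and they satisfy $P_cP=P$ and $P'_cP'=P'$. Operators belonging to different $c$ commute. Therefore

$$\langle Pf,P'f\rangle=\sum_J\Big\langle Pf_J,\prod_{c\in J}P_cP'_c(I-M_c)\,P'f_J\Big\rangle\le\sum_J\gamma_n^{|J|}\|f_J\|^2=\langle f,A_{B,Q}f\rangle.\qquad\square$$

To estimate the right side, consider the unit null vectors

$$\mathcal N=\{\xi\in\mathbb C^D:\xi^T\xi=0,\ \|\xi\|_2=1\}.$$

Given $\xi\in\mathcal N$ and $Q$, draw $B,B',\Sigma$ independently from $\mathcal K$. Set $\zeta=B'H\Sigma HB'\xi\in\mathcal N$, and let $\zeta_c$ be its component in the complexification of $BE_c$. Independently, include each $c$ in a random set $J$ with probability $\gamma_n$. Define

$$Z=\sum_{c\in J}\|\zeta_c\|_2^2+\sum_{c\notin J}|\zeta_c^T\zeta_c|\in[0,1].$$

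**Lemma 4.3 (Contraction on the null cone).** *If $Q$ is uniform on any group of quadratic sign matrices, then for every $t\ge1$,*

$$\lambda_m(t)^3\le\sup_{\xi\in\mathcal N}\mathbb E\,Z^{t/2}.$$

*Proof.* Let $f\in\mathcal H_t$ be a unit eigenvector of the positive semidefinite operator $T$ with eigenvalue $\lambda=\lambda_m(t)$. Put $A=\mathbb E_{B,Q}A_{B,Q}$. Since $BQ$ is uniform on $\mathcal K$ for each $Q$, Jensen's inequality and Lemma 4.2 give

$$\lambda^2=\|Tf\|^2\le\mathbb E_B\|\mathbb E_QP_{BQH}f\|^2=\mathbb E_{B,Q}\langle P_{BH}f,P_{BQH}f\rangle\le\langle f,Af\rangle.$$

Thus $\lambda^3\le\langle f,T^{1/2}AT^{1/2}f\rangle$. This is at most the spectral radius of $TA$ on $\mathcal H_t$, which is bounded by the operator norm induced by any norm on $\mathcal H_t$. We use

$$\|u\|_*=\max_{\xi\in\mathcal N}|u(\xi)|.$$

This is a norm, because the harmonics vanishing on $\mathcal N$ form an invariant subspace that excludes $\operatorname{Re}(x_1+\mathrm ix_2)^t$. Averaging over orthogonal maps does not increase it.

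Expanding the product gives $A_{B,Q}=\mathbb E_J\prod_{c\notin J}M_c$. For $u\in\mathcal H_t$, let $v=\prod_{c\notin J}M_cu$. For each $c\notin J$, the polynomial $v$ depends on $\zeta_c$ only through $\zeta_c^T\zeta_c$. Replace each such $\zeta_c$ by $\sqrt{\zeta_c^T\zeta_c}$ times a real unit vector of $BE_c$. The resulting vector is still null, has squared length $Z$, and gives the same value of $v$. By homogeneity,

$$|v(\zeta)|\le Z^{t/2}\|v\|_*\le Z^{t/2}\|u\|_*.$$

Since $(TAu)(\xi)=\mathbb E\,v(\zeta)$, the claim follows. $\square$

**Lemma 4.4 (Moments).** *Fix $\xi\in\mathcal N$ and $Q$ of rank $n$. For even $p\ge2$ with $2p<D$,*

$$\|Z\|_{L_p}\le\gamma_n+3p^{3/2}\big(2^{-n/2}+2^{-(m-n)/2}\big).$$

*If $n=8$, then $\mathbb EZ\le(1+\gamma_8)/2$.*

*Proof.* The moments to which we apply Khintchine's inequality have degree at most $2p$ in the signs, so the signs may be treated as independent. We use that inequality with constant $\sqrt s$ in $L_s$. Applied to $\Sigma$ and to $B$ respectively, it gives

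$$\|\zeta_r\|_{L_{2p}}^2\le\frac{2p}D,\qquad\|(HB\zeta)_j\|_{L_{2p}}^2\le\frac{2p}D.\tag{4.1}$$

Put $Z_1=\sum_{c\in J}\|\zeta_c\|_2^2$ and $Z_2=\sum_c|\zeta_c^T\zeta_c|$, so that $Z\le Z_1+Z_2$.

The numbers $a_c=\|\zeta_c\|_2^2$ sum to one. Each is a sum of $2^n$ terms $|(HB\zeta)_j|^2$, so $\|a_c\|_{L_p}\le2p\,2^{n-m}$. Symmetrization in $J$, followed by the inequalities of Khintchine and Minkowski, gives

$$\|Z_1-\gamma_n\|_{L_p}^2\le p\sum_c\|a_c\|_{L_p}^2\le4p^32^{n-m}.$$

For $Z_2$, we use the signed autocorrelations of [1], now at a complex vector:

$$\rho_\ell=\sum_rb_rb_{r+\ell}\zeta_r\zeta_{r+\ell},\qquad \zeta_c^T\zeta_c=\frac1{|N|}\sum_{\ell\in N}c(\ell)\rho_\ell.$$

Because $\zeta$ is null, $\rho_0=0$. Cauchy–Schwarz and Parseval then give $Z_2^2\le\sum_{\ell\in N\setminus\{0\}}|\rho_\ell|^2$. For $\ell\ne0$, the sum defining $\rho_\ell$ has one independent sign for each pair $\{r,r+\ell\}$. By (4.1),

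$$\|\rho_\ell\|_{L_p}^2\le2p\sum_r\|\zeta_r\|_{L_{2p}}^2\|\zeta_{r+\ell}\|_{L_{2p}}^2\le\frac{8p^3}D.$$

Hence $\|Z_2\|_{L_p}^2\le8p^32^{-n}$, which proves the first claim. For $n=8$ and $p=2$, this gives $\mathbb EZ_2\le1/2$. The second claim follows from $\mathbb EZ=\gamma_n+(1-\gamma_n)\mathbb EZ_2$. $\square$

**Proposition 4.5 (All degrees).** *For all sufficiently large $D$,*

$$\sup_{t\ge480}\lambda_m(t)\le\frac1{D^2},\qquad\sup_{t\ge1}\lambda_m(t)\le\frac4D.$$

*Proof.* Fix $p=240$ and put $\beta_m=\sup_{t\ge2p}\lambda_m(t)$. For large $m$, Lemma 3.2 gives $\lambda_m(t)\le4/D$ for all $t<2p$. It therefore suffices to prove the first bound. By (3.1), for large $m$,

$$\gamma_m^2\le\max\{4\cdot2^{-m},\beta_m\}.\tag{4.2}$$

Since $Z\le1$, Lemma 4.3 gives $\beta_m^3\le\sup_\xi\mathbb EZ^p$ for any group of quadratic sign matrices.

*Step 1: a gap independent of the dimension.* Use the group $\{I,Q\}$, where $Q$ has rank eight. Lemmas 4.1 and 4.4 give, for every $m\ge8$,

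$$\beta_m^3\le\frac12+\frac{1+\gamma_8}4<1.$$

By (4.2), $\gamma_*=\limsup_m\gamma_m$ is less than one.

*Step 2: convergence to zero.* Let $a=\lfloor m/2\rfloor$, and use the group given by all forms $\sum_{i<j\le a}q_{ij}r_ir_j$. Its rank is always at most $m/2$. An alternating matrix of rank at most $2s$ is a sum of $s$ matrices $uv^T+vu^T$, so there are at most $2^{2sa}$ such matrices of order $a$. Thus, for large $m$,

$$\mathbb P[n\le m/8]\le2^{am/8-a(a-1)/2}\le2^{-m^2/20}.$$

Write $\bar\gamma_m=\max_{m/8\le n\le m/2}\gamma_n$. For ranks in this range, the error term in Lemma 4.4 is at most $6p^{3/2}2^{-m/16}$. Hence, for large $m$,

$$\beta_m^3\le2^{-m^2/20}+\big(\bar\gamma_m+2^{-m/20}\big)^p.\tag{4.3}$$

Taking upper limits in (4.2) and (4.3) gives $\gamma_*^6\le\gamma_*^p$. Since $\gamma_*<1$, we conclude that $\gamma_*=0$.

*Step 3: the rate.* Put $v_m=\max\{\bar\gamma_m,2^{-m/20}\}$, which tends to zero. For large $m$, (4.3) gives $\beta_m^3\le(3v_m)^p\le v_m^{p/2}$, so $\beta_m\le v_m^{40}$. Also, $(4\cdot2^{-n})^{20}\le4^{-m}$ when $n\ge m/8$ and $m\ge80$. Using (4.2), we obtain for large $m$

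$$\beta_m\le\max\Big\{4^{-m},\ \max_{m/8\le n\le m/2}\beta_n^{20}\Big\}.$$

Let $\eta_m=\min\{2,-m^{-1}\log_2\beta_m\}$, which is positive for $m\ge8$ by Step 1. For large $m$,

$$\eta_m\ge\min\Big\{2,\ \tfrac52\min_{m/8\le n\le m/2}\eta_n\Big\}.$$

Induction gives $\inf_{m\ge8}\eta_m>0$. Taking lower limits then forces $\liminf_m\eta_m=2$. One more use of the recursion gives $\eta_m=2$ for all large $m$. $\square$

## 5 From the operator bound to kernel sums

Fix a power of two $D_0\ge8$ from which Proposition 4.5 holds.

*Proof of Theorem 2.1.* Unbiasedness follows from Lemma 3.1. Put

$$f(\theta)=\mathbb E_RF(R\theta)-\int F\,d\mu,$$

so that $f\in L_0^2$ and $\|f\|^2\le\operatorname{Var}_\mu F$. Independence of the radii gives $\operatorname{Cov}(F(w_i),F(w_j))=\mathbb Ef(\theta_i)f(\theta_j)$ for $i\ne j$. By Lemma 3.1 and Proposition 4.5,

$$D\operatorname{Var}\widehat F\le\Big[1+(D-1)\Big(\kappa+(1-\kappa)\frac4D\Big)\Big]\operatorname{Var}_\mu F=\Big(5-\frac1{D-3}\Big)\operatorname{Var}_\mu F.$$

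For equality, take $F(w)=f(w/\|w\|_2)$ with $f$ from Lemma 3.3. Since $f\circ B=f$ for every sign matrix $B$, the equality case of Lemma 3.1 applies for all $D\ge8$. $\square$

If $F$ is a polynomial of degree at most $t$, then $f$ has harmonic degrees at most $t$. Using Lemma 3.2 in place of Proposition 4.5 gives the factor $1+3/(D-3)+2(t-1)\le2t$ for every $D\ge8$, as stated in Section 2.

*Proof of Theorem 2.2.* Functions of $(|\theta_r|)_r$ lie in the range of $P_I$, and functions of $(|(H\theta)_j|)_j$ lie in the range of $P_H$. Their correlation is at most $\gamma_m$, which is at most $2/\sqrt D$ by (3.1) and Proposition 4.5. The pair $f$, $P_Hf$ from Lemma 3.3 attains this value. $\square$

*Proof of Corollary 2.3.* Pad with zeros to the smallest power of two $D\ge\max\{d,D_0\}$, and take $\mu=N(0,2\sigma^{-2}I_D)$. For a query $y$, put

$$a(w)=\sum_x\alpha_xe^{\mathrm i\langle w,x\rangle},\qquad F_y(w)=\operatorname{Re}\big(a(w)e^{-\mathrm i\langle w,y\rangle}\big).$$

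Then $\int F_y\,d\mu=\varphi(y)$ and $\int F_y^2\,d\mu\le\int|a|^2d\mu=\|\varphi\|_k^2\le\nu$.

For one block, store its factors and the $D$ numbers $a(w_i)$. Computing these takes $O(|X|D\log D)$ time, and evaluating $\widehat F_y$ takes $O(D\log D)$ time. By Theorem 2.1, the mean of $\lceil20\nu/(\varepsilon^2D)\rceil$ independent blocks has variance at most $\varepsilon^2/4$. It is therefore within $\varepsilon$ of $\varphi(y)$ with probability at least $3/4$. The median of $O(\log(2/\delta))$ independent means has the required failure probability. Since $D=O(d)$, the time and space bounds follow. $\square$

## 6 Why the full block is needed

For any $D$ identically distributed samples, the variance of their mean is at most $D$ times its value under independence. The reduced blocks attain this trivial bound.

**Proposition 6.1 (Deleting factors).** *Let $\mu$ be the standard Gaussian measure.*

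*(a) If any one of $S$, $\Pi$, $B$ is replaced by the identity, some $F$ of positive variance satisfies $\operatorname{Var}\widehat F=\operatorname{Var}_\mu F$.*

*(b) Let $k(x,y)=e^{-\|x-y\|_2^2/2}$, and let $\varphi$ be the KDE of $L\le D$ distinct points $ae_r$, where $a>0$. Then $\|\varphi\|_k^2\le L^{-1}+e^{-a^2}$. The estimate of $\varphi(0)$ from the block $\sqrt D\,HGHB$ has variance*

$$\frac{(1-e^{-a^2})^2}{2D},$$

*which is exactly $L$ times the variance from $D$ independent features.*

*Proof.* The entries of $\sqrt D\,HGHB$ are $b_r(Hg)_{i+r}$, so its rows are signed permutations of one another. Without $\Pi$, the function $F(w)=\|w\|_4/\|w\|_2$ therefore takes the same value on all rows. Without $B$, the same holds for $\|Hw\|_4/\|w\|_2$. Without $S$, it holds for $\|w\|_2$. In each case the rows still have law $\mu$, which proves (a).

For (b), distinct data points have kernel value $e^{-a^2}$, which gives the norm bound. The estimate of $k(ae_r,0)$ is

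$$\frac1D\sum_i\cos\big(ab_r(Hg)_{i+r}\big)=\frac1D\sum_j\cos\big(a(Hg)_j\big),$$

which does not depend on $r$. The KDE estimate is thus a mean of $D$ independent terms of variance $(1-e^{-a^2})^2/2$. With independent rows, it is a mean of $LD$ such terms. $\square$

So the Minkowski step of [1] is an equality on one-hot data, and no analysis of that block can replace $\|\alpha\|_1$ by $\|\varphi\|_k$. Restoring $S$ and $\Pi$ costs $O(D)$ additional operations per product and, for $D\ge D_0$, lowers the worst-case ratio from $D$ to $5-1/(D-3)$. We do not know the smallest dimension from which this exact value holds.

## References

[1] Bolzano team. Diameter-free pointwise Gaussian KDE in near-additive query time. July 2026.

[2] Q. V. Le, T. Sarlós, and A. J. Smola. Fastfood—computing Hilbert space expansions in loglinear time. *ICML*, 2013. Extended version: arXiv:1408.3060.

[3] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

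[4] T. Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.

[5] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

[6] K. Choromanski and V. Sindhwani. Recycling randomness with structure for sublinear time kernel expansions. *ICML*, 2016.

[7] J. Dick, T. Goda, and H. Murata. Toeplitz Monte Carlo. arXiv:2003.03915, 2020.

[8] Y. Nakata, C. Hirche, M. Koashi, and A. Winter. Efficient quantum pseudorandomness with nearly time-independent Hamiltonian dynamics. *Physical Review X* 7, 021006, 2017.

[9] T. Zilca and G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.

[10] Y. Benoist and N. de Saxcé. A spectral gap theorem in simple Lie groups. *Inventiones Mathematicae* 205, 337–361, 2016.

[11] J. Bourgain and A. Gamburd. A spectral gap theorem in $SU(d)$. *Journal of the European Mathematical Society* 14, 1455–1511, 2012.

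[12] E. A. Carlen, M. C. Carvalho, and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Mathematica* 191, 1–54, 2003.

[13] F. G. S. L. Brandão, A. W. Harrow, and M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Communications in Mathematical Physics* 346, 397–434, 2016.

[14] G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732, 233–243, 1979.

[15] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
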